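# Credit Iteration: Near-Optimal PAC Bounds under Linear Q^π Realizability and Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in Markov Decision Processes (MDPs) with stochastic transitions, approximately linear Q-functions, and a reference policy $\pi_{\rm ref}$ that covers an optimal policy with concentrability coefficient $C^*$. Xia, Qiu, and Tong proved a PAC bound of $\widetilde O(d^2H^7C^*/\varepsilon^3)$ in this setting and asked whether the cubic dependence on $1/\varepsilon$ is necessary. We propose *Credit Iteration*, a polynomial-time algorithm that needs

$$\widetilde O\big(dH^4C^*/\varepsilon^2\big)$$

episodes for every $\varepsilon\le1$, and tolerates the same order of misspecification. Here $d$ is the feature dimension and $H$ is the horizon. All of its data are trajectories of $\pi_{\rm ref}$. Among learners that use only such data, the bound is optimal in $d$, $C^*$ and $\varepsilon$, up to logarithms, and is within one factor of $H$ of the lower bound. Under exact realizability and a tie-breaking condition, a second, computationally inefficient estimator removes this factor and attains the minimax rate $\widetilde\Theta(dH^3C^*/\varepsilon^2)$ for such learners.

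## 1 Introduction

Linear Q^π realizability requires the Q-function of every policy to be close to a linear function of known features. It does not require Bellman backups of other functions to be linear. A learner can therefore safely regress on the return of a fixed policy, but generally not on its own value estimates.

Ke et al. [2026] worked within this restriction by freezing the policy at well-explored states. Their Frozen Policy Iteration (FPI) has a PAC bound of $\widetilde O(d^2H^4/\varepsilon^2)$ for deterministic transitions. Xia et al. [2026] handled stochastic transitions by freezing whole stages and reaching the active stage with a reference policy. Their Stochastic FPI has a bound of $\widetilde O(d^2H^7C^*/\varepsilon^3)$, and they left the gap between the two rates open.

Part of this gap comes from the design of the algorithm. Each episode of Stochastic FPI informs only one stage. Estimating a return of size $H$ to accuracy $\varepsilon/H$ takes $H^4/\varepsilon^2$ samples, and doing so separately for every stage takes $H^5/\varepsilon^2$. We do better by letting one trajectory inform all stages.

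Our learner collects data only with $\pi_{\rm ref}$. At each logged state-action pair it adds a *credit* to the reward. The credit is a lower confidence bound on the gain from replacing the logged action by a better one. As long as every credit is attainable, the credited return has the same conditional mean as the return of some policy, so it is a valid regression target.

This creates a dependence problem. Credits at late stages are fitted to data and then appear in the targets of early stages. We therefore build the credits in logarithmically many passes. Each pass evaluates the old credits on one batch shared by all stages, and uses small stage-specific batches only for the *change* in the credits. A cap on the change in value keeps its variance small.

Under single-policy coverage, the errors need not shrink uniformly over states, so the cap may block real improvements. We show that the total loss from blocking is controlled by a second moment along the optimal policy alone. The resulting bound (Theorem 1) improves that of Xia et al. [2026] by a factor of $dH^3/\varepsilon$ for $\varepsilon\le 1$, up to logarithms. It matches deterministic FPI in $H$ and $\varepsilon$.

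## 2 Related Work

**Linear Q^π realizability.** Weisz et al. [2023] gave a sample-efficient but intractable online algorithm, and Mhammedi [2024] gave an oracle-efficient one. Neither needs a reference policy. Both use the observation of Weisz et al. that transitions into states where the action matters are linear. We use this observation in Section 6. Freezing stages backward with a fixed roll-in distribution goes back to Bagnell et al. [2003].

**Concentrability and offline RL.** Tkachuk et al. [2024] showed that trajectory data suffice statistically when *all* policies are covered. The closest work to ours is Zheng [2026], which makes that setting computationally efficient. Its covariance-coverage variant uses $\widetilde O(d^2H^5C/\varepsilon^2)$ trajectories in our normalization and tolerates misspecification $O(\varepsilon/(H\sqrt{Cd}))$, where $C$ is an all-policy coefficient.

We take from Zheng the idea of interpreting regression targets as the values of an unknown *witness policy*. Related targets are used in *Safe to Switch* [2026] to evaluate one covered policy from $\widetilde O(dH^6C/\varepsilon^2)$ trajectories. For tabular MDPs, Xie et al. [2021a] obtained the optimal $H^3$ dependence under single-policy coverage, for small $\varepsilon$.

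**Variance reduction and estimation.** Adding estimated regrets to observed returns is classical for dynamic treatment regimes [Murphy, 2003; Robins, 2004]. Halving passes with monotone values are due to Sidford et al. [2018], and Jin et al. [2024] truncate value updates to reduce variance. Both assume a generative model. Our regression weights are a form of stable balancing weights [Zubizarreta, 2015]. We analyze them by a determinant-exchange argument from optimal design [Madan et al., 2019].

## 3 Preliminaries

### 3.1 Markov Decision Processes

The MDP has a countable layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, a finite action set $\mathcal A$, random rewards in $[0,1]$, and initial distribution $\mu$. Write $\mathcal Z_h=\mathcal S_h\times\mathcal A$ and $z_h=(s_h,a_h)$. All value functions vanish at stage $H+1$.

Policies are Markov and may be randomized. The policy $\pi^*$ is deterministic and optimal. We write $J(\pi)=\mathbb E_{s\sim\mu}V^\pi(s)$ and call $J(\pi^*)-J(\pi)$ the suboptimality gap of $\pi$.

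The learner can sample from $\pi_{\rm ref}(\cdot\mid s)$ but need not know these probabilities. Let $\nu_h$ and $\nu_h^*$ be the laws of $z_h$ under $\pi_{\rm ref}$ and $\pi^*$. The notation $\widetilde O$ hides logarithms of $d,H,C^*,|\mathcal A|,1/\varepsilon$ and $1/\delta$.

### 3.2 Batches and Estimates

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be the known feature map. A *batch* $\mathcal D$ consists of $M$ groups, each containing $m$ independent trajectories of $\pi_{\rm ref}$. The number $M$ is a multiple of 4.

Fix a stage $h$ and a group $j$, with stage-$h$ pairs $z^1,\dots,z^m$. For a query $z\in\mathcal Z_h$, consider the convex quadratic program

$$\min_{\alpha\in\mathbb R^m}\|\alpha\|_2^2\quad\text{subject to}\quad\sum_i\alpha_i\phi(z^i)=\phi(z),\qquad\|\alpha\|_1\le\lfloor2\sqrt d\rfloor.\tag{1}$$

If it is feasible with value below 1, let $\alpha$ be its solution and $\ell_j(z)$ its value. Otherwise set $\alpha=0$ and $\ell_j(z)=1$. Given a label $y^i$ for each trajectory, the group's estimate at $z$ is $\sum_i\alpha_iy^i$.

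The *batch estimate* at $z$ is a median of the $M$ group estimates. The *uncertainty* $\ell_{\mathcal D}(z)$ is the $(3M/4)$-th smallest of the numbers $\ell_j(z)$. It depends only on the stage-$h$ pairs of the batch.

### 3.3 Assumptions

These are the assumptions of Xia et al. [2026]. Call a function on $\mathcal Z_h$ *$\kappa$-linear* if it is uniformly within $\kappa$ of $\langle\phi,\theta\rangle$ for some $\theta$.

**Assumption 1 (Linear Q^π realizability).** For every deterministic policy $\pi$ and every $h$, the function $Q^\pi$ is $\kappa$-linear on $\mathcal Z_h$, with parameter $\theta_h^\pi$.

**Assumption 2 (Boundedness).** $\|\phi\|_2\le1$ and $\|\theta_h^\pi\|_2\le\sqrt dH$.

**Assumption 3 (Single-policy concentrability).** $\nu_h^*(z)\le C^*\nu_h(z)$ for all $h$ and $z\in\mathcal Z_h$, where $C^*$ is known.

Theorem 1 does not use Assumption 2.

## 4 Algorithm: Credit Iteration

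**Credits.** For a bounded function $g$ on state-action pairs and $z\in\mathcal Z_h$, define

$$Q^g(z)=\mathbb E^{\pi_{\rm ref}}\Big[\sum_{t\ge h}r_t+\sum_{t>h}g(z_t)\,\Big|\,z_h=z\Big],\qquad W^g=Q^g+g,$$

and $V^g(s)=\mathbb E_{b\sim\pi_{\rm ref}(\cdot|s)}W^g(s,b)$. Then $Q^g(z)=\mathbb E[r_h+V^g(s_{h+1})\mid z_h=z]$. We think of $b$ as an action *proposed* by $\pi_{\rm ref}$, and of $g(s,b)$ as the gain claimed for overruling it.

**Parameters.** For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, put

$$K=\Big\lceil\log_2\frac{4H}\varepsilon\Big\rceil,\qquad c_k=2^{1-k}H,\qquad\zeta=\frac\varepsilon{192H},\qquad\iota=\log\frac{2dH^2C^*|\mathcal A|}{\varepsilon\delta}.$$

Thus $\varepsilon/8<c_{K+1}\le\varepsilon/4$. For a sufficiently large absolute constant $B_0$, put

$$M=4\lceil B_0\iota\rceil,\qquad n=H\big\lceil B_0^2\iota^3dH^3C^*(\varepsilon^{-2}+\varepsilon^{-1})\big\rceil.$$

**Data.** The algorithm uses *shared* batches $\mathcal D_0,\dots,\mathcal D_K$ with group size $n$. It also uses *private* batches $\mathcal D_{k,h}$, for $k\in[K]$ and $h\in[H]$, with group size $n/H$. The total is $N=(2K+1)Mn$ episodes.

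**Radii.** On $\mathcal Z_h$, define

$$u_k=12H\sqrt{\ell_{\mathcal D_k}},\qquad v_k=8\sqrt{c_kH\,\ell_{\mathcal D_{k,h}}},\qquad\rho_k=u_0+2\zeta+2\sum_{j=k+1}^Kv_j.$$

The first two are confidence radii. The *reserve* $\rho_k$ is withheld in pass $k$ to pay for the estimation errors of later passes.

> **Algorithm 1: Credit Iteration**
>
> 1. Run $\pi_{\rm ref}$ for $N$ episodes and form the batches. Set $g_0=0$, $L_0=-\infty$ and $U_0=+\infty$.
> 2. For $k=1,\dots,K$, and within each pass for $h=H,\dots,1$, define the following on $\mathcal Z_h$.
>    - $\widehat Q_k$ is the estimate from $\mathcal D_k$ with label $\sum_{t\ge h}r_t+\sum_{t>h}g_{k-1}(z_t)$.
>    - $\widehat D_k$ is the estimate from $\mathcal D_{k,h}$ with label $\sum_{t>h}(g_k-g_{k-1})(z_t)$.
>    - $L_k=\max\{L_{k-1},\ \widehat Q_k-u_k-\zeta-\rho_{k-1}\}+\widehat D_k+v_k-\zeta$.
>    - $U_k=\min\{U_{k-1},\ \widehat Q_k+u_k+\zeta+\rho_{k-1}\}+\widehat D_k-v_k+\zeta$.
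>    - $p_k(s,b)=\big(\max_aL_k(s,a)-U_k(s,b)\big)_+$.
>    - $g_k=\min\big\{p_k,\ g_{k-1}+(c_k-\widehat D_k-v_k-\zeta)_+\big\}$.
> 3. In all later episodes, play the following policy $\widehat\pi$. At state $s$, draw $b\sim\pi_{\rm ref}(\cdot\mid s)$. If $p_K(s,b)>0$, play a maximizer of $L_K(s,\cdot)$. Otherwise play $b$.

**Running time.** The algorithm stores the trajectories and labels, and evaluates all functions on demand. Evaluating them at one state takes at most $(2K+1)M|\mathcal A|$ instances of (1). Convex quadratic programs with rational data are solvable in polynomial time. Training requires evaluations at no more than $NH$ states. Training and each later action therefore take time polynomial in $N$, $d$, $|\mathcal A|$ and the encoding length of the data.

## 5 Analysis

We first bound the uncertainty (Lemma 1), show that credited returns are realizable (Lemma 2), and prove a pointwise confidence bound (Lemma 3). We then study an idealized run in which every confidence bound holds (Lemmas 4 and 5), and couple it to the real run (Lemma 6). Lemma 7 shows that the final credits account for nearly all of the optimal value. Lemma 8 shows that $\widehat\pi$ earns them.

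Throughout this section, assume $6\sqrt d\,\kappa\le\zeta$.

### 5.1 Uncertainty Bound

**Lemma 1.** *Let $\Gamma=32Md(1+\log n)$. For a fixed stage $h$ and a batch $\mathcal D$ with group size $m\le n$, with probability at least $1-e^{-M/15}$,*

$$\mathbb E_{z\sim\nu_h}\ell_{\mathcal D}(z)\le\Gamma/m.$$

*Proof.* Fix $\tau\in(0,1)$ and let $q=\lfloor2d/\tau\rfloor\ge2d$. Suppose first that $q\le m$. Take any $x_0,\dots,x_m\in\mathbb R^d$ and work in their span, which we may assume is nonzero. Choose a set $I$ of $q$ indices maximizing the determinant of $\Sigma=\sum_{i\in I}x_ix_i^\top$. This determinant is positive.

Fix $t\notin I$ and let $\Sigma'=\Sigma+x_tx_t^\top$. Deleting $i$ from $I\cup\{t\}$ multiplies $\det\Sigma'$ by $1-x_i^\top\Sigma'^{-1}x_i$. By the choice of $I$, the index $t$ minimizes $x_i^\top\Sigma'^{-1}x_i$. These $q+1$ numbers sum to at most $d$. So $\omega=x_t^\top\Sigma^{-1}x_t$ satisfies

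$$\frac{\omega}{1+\omega}\le\frac d{q+1}<\frac12,\qquad\text{and hence}\qquad\omega\le\frac{2d}{q+1}<\tau.$$

The weights $\alpha_i=x_i^\top\Sigma^{-1}x_t$, for $i\in I$, reproduce $x_t$. They satisfy $\|\alpha\|_2^2=\omega$ and $\|\alpha\|_1\le\sqrt{q\omega}\le\sqrt{2d}\le\lfloor2\sqrt d\rfloor$.

Thus at most $q$ of the $m+1$ vectors have value above $\tau$ in (1) when represented by the other $m$. For a fresh $z\sim\nu_h$, exchangeability gives

$$\mathbb P[\ell_j(z)>\tau]\le\frac{2d}{\tau m}.$$

This is trivial when $q>m$. Integrating over $\tau$ gives $\mathbb E\,\ell_j(z)\le2d(1+\log m)/m$.

Call group $j$ typical if $\mathbb E_{z\sim\nu_h}\ell_j(z)\le32d(1+\log m)/m$. By Markov's inequality, each group is atypical with probability at most $1/16$. By Hoeffding's inequality, fewer than $M/4$ groups are atypical, except with probability $e^{-2M(3/16)^2}\le e^{-M/15}$.

For each $z$, more than $M/4$ groups have $\ell_j(z)\ge\ell_{\mathcal D}(z)$, so one of them is typical. Hence $\ell_{\mathcal D}\le\sum_{j\text{ typical}}\ell_j$, and the claim follows. □

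### 5.2 Realizability of Credited Returns

Call $g$ *attainable* at stage $t$ if, for all $(s,b)\in\mathcal Z_t$,

$$\min_aQ^g(s,a)\le W^g(s,b)\le\max_aQ^g(s,a).$$

**Lemma 2 (Witness; cf. Zheng, 2026).** *If $g$ is attainable at every stage after $h$, then on $\mathcal Z_h$ the function $Q^g$ is $\kappa$-linear and takes values in $[0,H]$.*

*Proof.* At each later state $s$, the number $V^g(s)$ lies between the extreme values of $Q^g(s,\cdot)$. Choose $\pi(\cdot\mid s)$ so that $V^g(s)=\sum_a\pi(a\mid s)Q^g(s,a)$. Backward induction gives $Q^g=Q^\pi$ at all stages from $h$ on.

It remains to extend Assumption 1 to randomized policies. No state is visited twice, so $\pi$ is a mixture of deterministic policies, obtained by drawing all its actions in advance. By the strong law of large numbers on the countable set $\mathcal Z_h$, the function $Q^\pi$ is a pointwise limit of averages of $\kappa$-linear functions. The $\kappa$-linear functions form a convex set. This set is closed in the product topology, because it is the sum of a finite-dimensional subspace and a compact set. □

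### 5.3 Concentration Bound

**Lemma 3.** *Let the label $y$ be a fixed function of the trajectory from stage $h$ on. Suppose that $f(z)=\mathbb E^{\pi_{\rm ref}}[y\mid z_h=z]$ is $2\kappa$-linear, and that $\mathbb E^{\pi_{\rm ref}}[y^2\mid z_h=z]\le\sigma^2$ for all $z\in\mathcal Z_h$. For each fixed $z$, with probability at least $1-e^{-M/15}$, the batch estimate satisfies*

$$|\widehat f(z)-f(z)|\le4\sigma\sqrt{\ell_{\mathcal D}(z)}+\zeta.$$

*Proof.* Condition on the stage-$h$ pairs. If $\ell_j(z)=1$, group $j$ estimates 0 and has error at most $\sigma$. Otherwise the constraints in (1) give

$$\Big|f(z)-\sum_i\alpha_if(z^i)\Big|\le2\kappa(1+2\sqrt d)\le\zeta,\tag{2}$$

and the group estimate has variance at most $\sigma^2\ell_j(z)$. By Chebyshev's inequality, its error exceeds $4\sigma\sqrt{\ell_j(z)}+\zeta$ with probability at most $1/16$.

Except with probability $e^{-M/15}$, fewer than $M/4$ groups fail in this way. At most $M/4$ groups have $\ell_j(z)>\ell_{\mathcal D}(z)$. More than half of the group estimates therefore lie in the stated interval, and so does their median. □

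### 5.4 The Idealized Run

Lemma 3 concerns one query at a time. Requiring it for all queries at once would cost another factor of $d$. Instead, we analyze an *idealized run* on the same data.

Write $Q_k=Q^{g_k}$, $W_k=W^{g_k}$ and $D_k=Q_k-Q_{k-1}$. On $\mathcal Z_h$, both $Q_k$ and $D_k$ are determined by the credits at later stages. The idealized run computes each estimate from its own labels, and then clips it pointwise so that

$$|\widehat Q_k-Q_{k-1}|\le u_k+\zeta,\qquad|\widehat D_k-D_k|\le v_k+\zeta.\tag{3}$$

For the rest of Section 5, all functions indexed by a pass belong to the idealized run unless stated otherwise. Define

$$e_k=u_0+2u_k+2\sum_{j=k}^Kv_j.$$

**Lemma 4 (Invariants).** *For all $k\in[K]$ and $h\in[H]$, the following hold on $\mathcal Z_h$.*

*(a) $Q_k-e_k-6\zeta\le L_k\le Q_k-\rho_k$ and $Q_k+\rho_k\le U_k\le Q_k+e_k+6\zeta$.*

*(b) $g_k$ is nonnegative and attainable.*

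*(c) $-4(H-h+1)\zeta\le W_k-W_{k-1}\le c_k$. In particular, $|W_k-W_{k-1}|\le c_k$.*

*(d) For all $s\in\mathcal S_h$ and $a,b\in\mathcal A$,*

$$W_k(s,b)\ge\min\{Q_k(s,a),\,W_{k-1}(s,b)+c_k\}-e_k(s,a)-e_k(s,b)-12\zeta.$$

*Proof.* We induct in the order of execution.

(a) By induction and (3), both arguments of the maximum defining $L_k$ are at most $Q_{k-1}-\rho_{k-1}$. The second is at least $Q_{k-1}-2u_k-2\zeta-\rho_{k-1}$. Also,

$$D_k-2\zeta\le\widehat D_k+v_k-\zeta\le D_k+2v_k.$$

Since $\rho_{k-1}=\rho_k+2v_k$, the bounds on $L_k$ follow. The bounds on $U_k$ are symmetric. The same inequalities give

$$L_k\ge L_{k-1}+D_k-2\zeta,\qquad U_k\le U_{k-1}+D_k+2\zeta.\tag{4}$$

(b) By (a), $0\le g_k(s,b)\le p_k(s,b)\le\max_aQ_k(s,a)-Q_k(s,b)$.

(c) The function $D_k$ is a conditional average of $W_k-W_{k-1}$ at stage $h+1$. Hence $-4(H-h)\zeta\le D_k\le c_k$. By (3),

$$W_k-W_{k-1}=D_k+g_k-g_{k-1}\le D_k+(c_k-D_k)_+=c_k.$$

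If $g_k(s,b)\ge g_{k-1}(s,b)$, the lower bound is immediate. Otherwise $g_k(s,b)=p_k(s,b)$ and $g_{k-1}(s,b)>0$. Some action $a$ then satisfies $g_{k-1}(s,b)\le L_{k-1}(s,a)-U_{k-1}(s,b)$. By (4),

$$g_k(s,b)\ge g_{k-1}(s,b)+D_k(s,a)-D_k(s,b)-4\zeta.$$

Thus $(W_k-W_{k-1})(s,b)\ge D_k(s,a)-4\zeta$, which proves the lower bound. The last assertion holds because $4H\zeta\le c_k$.

(d) If $g_k(s,b)=p_k(s,b)$, then $W_k(s,b)\ge Q_k(s,b)+L_k(s,a)-U_k(s,b)$, and (a) gives the claim. Otherwise (3) gives $W_k(s,b)\ge W_{k-1}(s,b)+c_k-2v_k(s,b)-2\zeta$, and $2v_k\le e_k$. □

### 5.5 Noise Bounds and Coupling

**Lemma 5.** *Conditionally on $z_h=z$, for any $z$, the label of $\widehat Q_k$ has second moment at most $9H^2$. The label of $\widehat D_k$ has second moment at most $4c_kH$.*

*Proof.* All expectations are over a fresh reference trajectory, with the credits held fixed. For real numbers $x_t$,

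$$\Big(\sum_tx_t\Big)^2\le2\sum_tx_t\sum_{t'\ge t}x_{t'}.\tag{5}$$

By Lemmas 2 and 4(b), every $g_j$ is nonnegative and satisfies

$$\mathbb E\Big[\sum_{t'\ge t}g_j(z_{t'})\,\Big|\,z_t\Big]\le W_j(z_t)\le H.$$

By (5) and the Markov property, $\sum_{t>h}g_{k-1}(z_t)$ has second moment at most $2H^2$. The rewards sum to at most $H$, and $(1+\sqrt2)^2\le9$. This proves the first claim.

For the second, let $x_t=(g_k-g_{k-1})(z_t)$. Then $\mathbb E[\sum_{t'\ge t}x_{t'}\mid z_t]=(W_k-W_{k-1})(z_t)$. By (5) and Lemma 4(c),

$$\mathbb E\Big(\sum_{t>h}x_t\Big)^2\le2c_k\,\mathbb E\sum_{t>h}(g_k+g_{k-1})(z_t)\le4c_kH.\qquad\square$$

Let $\mathcal E$ be the set of states at which clipping changes some estimate, for some action and some pass.

**Lemma 6 (Coupling).** *With probability at least $1-\delta/2$, both of the following hold.*

*(i) The real and idealized runs have the same $L_K$ and $U_K$ at every state outside $\mathcal E$.*

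*(ii) The expected number of visits to $\mathcal E$ under $\pi_{\rm ref}$ is at most $\zeta/(4\sqrt dH)$. This holds for a trajectory started from $\mu$, and for the continuation after any pair occurring in $\mathcal D_0$.*

*Proof.* By induction, $g_k$ at stage $t$ depends only on $\mathcal D_0,\dots,\mathcal D_k$ and on the private batches $\mathcal D_{j,t'}$ with $j\in[K]$ and $t'\ge t$. The label function used on any batch is therefore determined by the *other* batches.

Condition on those other batches. The label has conditional mean $Q_{k-1}$ or $D_k$, which is $2\kappa$-linear by Lemmas 2 and 4(b). By Lemmas 3 and 5, clipping changes the estimate at any pair determined by the other batches with probability at most $e^{-M/15}$. Put $p=2K|\mathcal A|e^{-M/15}$.

Except with probability $NHp$, no estimate is clipped at a state that occurs in a batch other than its own. The labels of a batch involve only estimates from other batches, evaluated at states of that batch. Induction in the order of execution now shows that both runs have the same labels. They therefore have the same unclipped estimates everywhere, which proves (i).

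No estimate is built from $\mathcal D_0$. Conditionally on $\mathcal D_0$, each state therefore belongs to $\mathcal E$ with probability at most $p$. Each of the at most $NH+1$ quantities in (ii) has conditional mean at most $Hp$. By Markov's inequality, the total failure probability is at most

$$NHp+(NH+1)\frac{4\sqrt dH^2p}{\zeta}\le e^{-M/15+O(\iota+\log B_0)}.$$

This is at most $\delta/2$ when $B_0$ is large enough. □

### 5.6 The Cost of Capping

**Lemma 7.** *With probability at least $1-\delta/2$,*

$$J(\pi^*)-\mathbb E_{s\sim\mu}V^{g_K}(s)\le\varepsilon/2.$$

*Proof.* Run $\pi^*$, and at each state also draw an unused proposal $b_t\sim\pi_{\rm ref}(\cdot\mid s_t)$. The pairs $x_t=(s_t,b_t)$ form a Markov chain. Let $P_*$ be its transition operator and $\mathbb E_*$ its expectation. Define

$$G_k(s,b)=V^{\pi^*}(s)-W_k(s,b),\qquad\beta_k(s,b)=e_k(s,\pi^*(s))+e_k(s,b)+12\zeta.$$

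Lemma 4(d), applied with $a=\pi^*(s)$, gives

$$G_k\le\beta_k+\max\{P_*G_k,\ G_{k-1}-c_k\}.\tag{6}$$

*Recursion over passes.* Set $R_0=0$. For $x\in\mathcal Z_h$, set

$$R_k(x)=R_{k-1}(x)+\mathbb E_*\Big[\Big(\sum_{t\ge h}\beta_k(x_t)-c_{k+1}\Big)_+\,\Big|\,x_h=x\Big].$$

Since $\beta_k\ge0$, we have $0\le P_*R_k\le R_k$. We claim that

$$G_k\le c_{k+1}+R_k.\tag{7}$$

For $k=0$ this holds because $c_1=H$. Assume it for $k-1$, and let $T_k(x)=\mathbb E_*[\sum_{t\ge h}\beta_k(x_t)\mid x_h=x]$. If $G_k\le T_k+R_{k-1}$ at stage $h+1$, then (6) gives, at stage $h$,

$$G_k\le\beta_k+\max\{P_*T_k+P_*R_{k-1},\,R_{k-1}\}\le T_k+R_{k-1}.$$

So this inequality holds at every stage. Since $T_k\le c_{k+1}+R_k-R_{k-1}$, we obtain (7).

*Bounding the remainder.* Let $X_k=\sum_{t=1}^H\beta_k(x_t)-12H\zeta$. We have $12H\zeta=\varepsilon/16\le c_{k+1}/2$, and $(X-c/4)_+\le X^2/c$ for every $c>0$. Averaging (7) over $x_1$ gives

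$$J(\pi^*)-\mathbb E_\mu V^{g_K}\le\frac\varepsilon4+\sum_{k=1}^K\frac{\mathbb E_*X_k^2}{c_k}.\tag{8}$$

With probability at least $1-(2K+1)He^{-M/15}\ge1-\delta/2$, Lemma 1 holds for every batch at every stage where it is used. By Assumption 3, the law of $(s_t,\pi^*(s_t))$ is at most $C^*\nu_t$. Summing that assumption over actions shows the same for the law of $(s_t,b_t)$. Under either law,

$$\|u_j\|_{L^2}\le12H\sqrt{C^*\Gamma/n},\qquad\|v_j\|_{L^2}\le8H\sqrt{c_jC^*\Gamma/n}.$$

Since $\sum_{j\ge k}\sqrt{c_j}\le3.42\sqrt{c_k}$, Minkowski's inequality gives

$$\sqrt{\mathbb E_*X_k^2}\le110H^2(1+\sqrt{c_k})\sqrt{C^*\Gamma/n}.$$

As $c_k>\varepsilon/4$ for $k\le K$, the sum in (8) is at most $10^5K\Gamma H^4C^*(1+1/\varepsilon)/n$. Finally, $K\Gamma=O(B_0d\iota^2(\iota+\log B_0))$. For large $B_0$, the choice of $n$ makes the sum at most $\varepsilon/4$. □

### 5.7 Near-Optimality of the Output Policy

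The policy $\widehat\pi$ need not be covered by $\pi_{\rm ref}$, so Lemma 6 does not bound its visits to $\mathcal E$. A second witness avoids the need for such a bound.

**Lemma 8.** *On the event of Lemma 6, $J(\widehat\pi)\ge\mathbb E_\mu V^{g_K}-\zeta$.*

*Proof.* Let $\widehat a(s,b)$ be the action that the real policy plays after proposal $b$. Define $g'$ backward by

$$g'(s,b)=\begin{cases}g_K(s,b),&s\notin\mathcal E,\\ Q^{g'}(s,\widehat a(s,b))-Q^{g'}(s,b),&s\in\mathcal E.\end{cases}$$

We show by backward induction that $g'$ is attainable and that

$$W^{g'}(s,b)\le Q^{g'}(s,\widehat a(s,b)).\tag{9}$$

Assume both statements after stage $h$. By Lemma 2, the function $F=Q^{g'}-Q_K$ is $2\kappa$-linear on $\mathcal Z_h$, and $|F|\le H$. At later stages, $|g'-g_K|\le2H\mathbf 1_{\mathcal E}$. Lemma 6(ii) therefore gives $|F|\le\zeta/(2\sqrt d)$ at every stage-$h$ pair of $\mathcal D_0$.

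If $\ell_{\mathcal D_0}(z)<1$, then (1) is feasible for some group of $\mathcal D_0$, and (2) gives $|F(z)|\le2\zeta$. Otherwise $|F(z)|\le H\le u_0(z)$. In both cases $|F(z)|\le\rho_K(z)$. Lemma 4(a) now yields $L_K\le Q^{g'}\le U_K$ on $\mathcal Z_h$.

For $s\in\mathcal E$, both statements hold by definition. Let $s\notin\mathcal E$, where the two runs agree. If $p_K(s,b)=0$, then $\widehat a(s,b)=b$ and $g'(s,b)=0$. Otherwise

$$0\le g'(s,b)\le L_K(s,\widehat a(s,b))-U_K(s,b)\le Q^{g'}(s,\widehat a(s,b))-Q^{g'}(s,b).$$

This completes the induction.

Averaging (9) over $b$ and inducting backward gives $V^{\widehat\pi}\ge V^{g'}$. By Lemma 6(ii),

$$\big|\mathbb E_\mu V^{g'}-\mathbb E_\mu V^{g_K}\big|=\Big|\mathbb E^{\pi_{\rm ref}}\sum_t(g'-g_K)(z_t)\Big|\le\zeta.\qquad\square$$

### 5.8 Main Theorem

**Theorem 1 (PAC bound for Credit Iteration).** *Suppose Assumptions 1 and 3 hold, and let $\varepsilon\in(0,H]$ satisfy $\varepsilon\ge1152\sqrt d\,H\kappa$. With probability at least $1-\delta$, Algorithm 1 returns a policy with $J(\pi^*)-J(\widehat\pi)\le\varepsilon$. The number of episodes with suboptimality gap above $\varepsilon$ is then at most*

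$$N=\widetilde O\Big(dH^4C^*\Big(\frac1{\varepsilon^2}+\frac1\varepsilon\Big)\Big).$$

*Training and each later action take polynomial time, independently of the number of states.*

*Proof.* The condition on $\varepsilon$ is equivalent to $6\sqrt d\kappa\le\zeta$. The events of Lemmas 6 and 7 hold together with probability at least $1-\delta$. On this event, Lemmas 7 and 8 bound the gap of $\widehat\pi$ by $\varepsilon/2+\zeta\le\varepsilon$. Only the first $N=(2K+1)Mn$ episodes use another policy. The running time was bounded in Section 4. □

## 6 The Statistical Limit

### 6.1 Lower Bound

The following is a standard tabular construction [cf. Xie et al., 2021a]. We include it to make the dependence on $d$ explicit.

**Proposition 1.** *Let $d\ge4$, $H\ge2$, $C^*\ge2$ and $\varepsilon\le H/384$. Suppose a learner uses $N$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$ whenever Assumptions 1–3 hold with $\kappa=0$. Then $N=\Omega(dH^3/\varepsilon^2)$. If it only runs $\pi_{\rm ref}$, then $N=\Omega(dH^3C^*/\varepsilon^2)$.*

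*Proof.* Put $H_0=\lfloor H/2\rfloor$, $m=\lfloor(d-1)/3\rfloor$, $q=1/(4H_0)$ and $\alpha=128\varepsilon/H_0\le1$.

At each stage $h\le H_0$, a live state carries a fresh uniform index $i\in[m]$. There are three actions, and one action $a_{h,i}\in\{1,2\}$ is special. It moves the process to a paying chain with probability $(1+\alpha)q$. The other actions do so with probability $q$. Otherwise the process stays live. The paying chain gives reward 1 at each stage after $H_0$. There are no other rewards, and no moves to the chain after stage $H_0$.

At these decision states, $\pi_{\rm ref}$ plays each of actions 1 and 2 with probability $1/C^*$. Elsewhere, both $\pi_{\rm ref}$ and $\pi^*$ play action 1. The occupancy ratio is at most $C^*$ on live states and at most 2 on the paying chain. One-hot features satisfy Assumptions 1 and 2.

Every policy stays live with probability at least $1/2$. Each non-special action loses at least $\alpha q(H-H_0)/2\ge\alpha/8$ in $Q^*$. An $\varepsilon$-optimal policy therefore misses the special action with probability at most $1/8$, on average over $(h,i)$. The learner's expected miss rate is at most $3/8$.

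Average over uniformly random special actions. By the two-point testing bound, some two instances that differ at a single $(h,i)$ give data laws at total variation distance at least $1/4$. By Pinsker's inequality, their KL divergence is at least $1/8$. Each play of action 1 or 2 at $(h,i)$ contributes at most $2\alpha^2q$. The expected number of such plays is at most $N/m$ in general, and at most $2N/(mC^*)$ under $\pi_{\rm ref}$. Both bounds follow. □

### 6.2 A Matching Estimator

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\kappa=0$. Suppose also that $\pi^*(s)$ is the first maximizer of $Q^*(s,\cdot)$ in a known order on $\mathcal A$. Then there is an estimator that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from*

$$\widetilde O\big(dH^3C^*(\varepsilon^{-2}+\varepsilon^{-1})\big)$$

*trajectories of $\pi_{\rm ref}$.*

The tie-breaking condition holds whenever optimal actions are unique. It also holds for the instances in Proposition 1.

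The estimator uses Bellman-consistent pessimism [Xie et al., 2021b] with test functions [Zanette and Wainwright, 2022]. The main step of the proof constructs suitable test functions without assuming Bellman completeness or realizable density ratios. It uses bounded calibration weights, as in survey sampling [Deville and Särndal, 1992].

**The estimator.** A *rule* $\pi$ has parameters $\vartheta_h,\vartheta_h'\in\mathbb R^d$ at each stage. Given a proposal $b$, it plays $\pi(s,b)=b$ if $\langle\phi(s,\cdot),\vartheta_h'\rangle$ is constant. Otherwise it plays the first maximizer of $\langle\phi(s,\cdot),\vartheta_h\rangle$. Drawing $b$ from $\pi_{\rm ref}$ makes the rule a policy.

A *critic* is a function $Q_\theta=\langle\phi,\theta_h\rangle$ with values in $[0,H]$. For a rule and a critic, define

$$\xi_0=Q_\theta(s_1,\pi(s_1,a_1)),\qquad\xi_h=r_h+Q_\theta\big(s_{h+1},\pi(s_{h+1},a_{h+1})\big)-Q_\theta(z_h).$$

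Let $\mathcal W$ consist of the functions

$$\operatorname{clip}_{[0,1]}\big(\beta_0+\langle\phi,\beta\rangle+\beta_1\langle\phi,\beta'\rangle^2\big),\qquad\beta_0,\beta_1\in\mathbb R,\quad\beta,\beta'\in\mathbb R^d,$$

together with their pointwise limits. Write $\mathbb E$ for expectation under $\pi_{\rm ref}$ and $\widehat{\mathbb E}$ for the average over $N$ trajectories.

With $\gamma$ from Lemma 9 below, let $\Theta_\pi$ be the set of critics such that

$$|\widehat{\mathbb E}[w(z_h)\xi_h]|\le\sqrt{\gamma\,\widehat{\mathbb E}[w(z_h)\xi_h^2]}+H\gamma\qquad\text{for all }h\in[H],\ w\in\mathcal W.$$

The estimator returns a rule that maximizes the score $\inf_{\theta\in\Theta_\pi}\widehat{\mathbb E}\xi_0$ to within $\varepsilon/2$.

**Lemma 9.** *There is $\gamma=O\big(d\log^2(2NH|\mathcal A|/\delta)/N\big)$ such that, with probability at least $1-\delta$, all rules, critics, $w\in\mathcal W$ and $h\in\{0,\dots,H\}$ satisfy*

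$$|(\widehat{\mathbb E}-\mathbb E)[w\xi_h]|\le\sqrt{\gamma\min\{\mathbb E[w\xi_h^2],\widehat{\mathbb E}[w\xi_h^2]\}}+H\gamma,\qquad\widehat{\mathbb E}[w\xi_h^2]\le2\mathbb E[w\xi_h^2]+H^2\gamma.$$

*For $h=0$, take $w\equiv1$.*

*Proof.* By bounded convergence, it suffices to treat the parametric members of $\mathcal W$. Consider the events $\{w>t,\ \pm\xi_h>u\}$. Membership is determined by the signs of $O(|\mathcal A|^2)$ polynomials of degree at most 3 in $O(d)$ parameters. Any $P$ such polynomials in $D$ variables have at most $(O(P))^D$ sign patterns [Goldberg and Jerrum, 1995]. The growth function $\Pi$ of these events therefore satisfies $\log\Pi(2N)=O(d\log(2N|\mathcal A|))$.

We use the relative deviation inequality [Boucheron et al., 2005, Theorem 5.1]. It states that, with probability at least $1-\delta'$, the true and empirical probabilities $P,\widehat P$ of every event in the class satisfy

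$$|P-\widehat P|\le2\sqrt{\eta\max\{P,\widehat P\}},\qquad\eta=\frac{\log(8\Pi(2N)/\delta')}N.$$

Take $\delta'=\delta/(H+1)$. The inequality implies

$$\max\{P,\widehat P\}\le2\min\{P,\widehat P\}+4\eta,\qquad|P-\widehat P|\le3\sqrt{\eta\min\{P,\widehat P\}}+4\eta.$$

Integrating the first bound against $2u\,du\,dt$, over $u\in[0,2H]$ and $t\in[0,1]$, proves the second claim. For the first claim, integrate the second bound against $du\,dt$. Splitting at $u=H/\sqrt N$ and applying Cauchy–Schwarz gives

$$\int_0^1\!\!\int_0^{2H}\sqrt P\,du\,dt\le\frac H{\sqrt N}+\sqrt{\log(2\sqrt N)\,\mathbb E[w\xi_h^2]},$$

and likewise for $\widehat P$. Since $\eta\ge1/N$, a constant multiple of $\eta\log(4N)$ serves as $\gamma$. □

**Lemma 10 (Calibration).** *Let $\psi=(1,\phi,(Q^*)^2)$. For every measure $\lambda$ with $0\le\lambda\le C^*\nu_h$, there is $w\in\mathcal W$ such that $\widetilde\lambda=C^*w\nu_h$ satisfies $\int\psi\,d\widetilde\lambda=\int\psi\,d\lambda$.*

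*Proof.* Write $\lambda=C^*v\nu_h$ with $0\le v\le1$. Let $\Phi(x)=\int_0^x\operatorname{clip}_{[0,1]}(y)\,dy$, so that $\Phi(x)\ge x_+-1/2$. For $\tau>0$, minimize over vectors $y$ the function

$$\mathbb E_{\nu_h}\big[\Phi(\langle y,\psi\rangle)-v\langle y,\psi\rangle\big]+\tau\|y\|_2^2/2.$$

The expectation is at least $-1/2$, and the objective vanishes at $y=0$. The minimizer therefore has $\|y\|_2\le\tau^{-1/2}$.

The function $w_\tau=\operatorname{clip}_{[0,1]}\langle y,\psi\rangle$ lies in $\mathcal W$, because $Q^*$ is linear. The first-order condition gives $\|\mathbb E_{\nu_h}[(w_\tau-v)\psi]\|_2\le\sqrt\tau$. Since $\mathcal Z_h$ is countable, $w_\tau$ converges pointwise along some sequence $\tau\to0$. As $\psi$ is bounded, the limit has the required moments. □

*Proof of Theorem 2.* Work on the event of Lemma 9.

*A comparator.* Call $s$ *neutral* if $Q^\pi(s,\cdot)$ is constant for every policy $\pi$, and *active* otherwise. Let $\pi^\dagger$ follow $\pi_{\rm ref}$ at neutral states and $\pi^*$ at active states. It only takes optimal actions, so $Q^{\pi^\dagger}=Q^*$.

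This policy is a rule. Indeed, for each active $s\in\mathcal S_h$, the vectors $\vartheta'$ that make $\langle\phi(s,\cdot),\vartheta'\rangle$ constant form a proper subspace of $\operatorname{span}\{\theta_h^\pi\}_\pi$. Choose $\vartheta_h'$ in this span and outside these countably many subspaces, and take $\vartheta_h=\theta_h^{\pi^*}$.

Fix an active $s\in\mathcal S_t$ and a policy $\pi$. Take two policies that follow $\pi$ before stage $t$, agree everywhere except at $s$, and have different values at $s$. At earlier stages, their Q-functions differ by a nonzero multiple of $z\mapsto\mathbb P^\pi[s_t=s\mid z]$. This probability is therefore linear in $\phi(z)$, and it does not depend on the action taken at a neutral state. Switching from $\pi^*$ to $\pi^\dagger$ one stage at a time shows that both reach each active state with the same probability.

*Tame measures.* Call a nonnegative measure $\lambda$ on $\mathcal Z_h$ *tame* if:

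- its mass is at most 1, and $\lambda\le C^*\nu_h$;
- continuing from $\lambda$ with $\pi^\dagger$ puts mass at most $\mathbb P^{\pi^*}[s_t=s]$ on each active state $s$ at each stage $t>h$.

The stage-1 law of $\pi^\dagger$ is tame. Restriction to a subset preserves tameness. So does calibration, because the masses on later active states depend only on $\int\phi\,d\lambda$.

One step under $\pi^\dagger$ also preserves tameness. At active states, the new measure is at most $\nu_{h+1}^*\le C^*\nu_{h+1}$. At neutral states, it is at most $C^*\nu_{h+1}$ because $\lambda\le C^*\nu_h$ and the action comes from $\pi_{\rm ref}$.

*The error of a critic.* Fix $\theta\in\Theta_{\pi^\dagger}$ and put $f=Q^*-Q_\theta$. Let $R\le H$ be the supremum of $|\int f\,d\lambda|$ over all stages and all tame $\lambda$. Restricting to the sets where $f$ has each sign shows that $\int f^2d\lambda\le2HR$ for tame $\lambda$.

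Start from any tame $\lambda_h$. For $t\ge h$, calibrate $\lambda_t$ to $\widetilde\lambda_t=C^*w_t\nu_t$, and let $\lambda_{t+1}$ be the result of one step from $\widetilde\lambda_t$ under $\pi^\dagger$. The function $f$ is linear, so calibration preserves its integral. The Bellman equation for $Q^*$ then gives

$$\int f\,d\lambda_h=\sum_{t\ge h}C^*\mathbb E[w_t\xi_t].\tag{10}$$

Let $\xi_t^*=r_t+V^*(s_{t+1})-Q^*(z_t)$. Then

$$\mathbb E[(\xi_t^*)^2\mid z_t]\le\mathbb E[V^*(s_{t+1})^2\mid z_t]-Q^*(z_t)^2+3H.$$

Calibration also preserves the integral of $(Q^*)^2$, and $\pi^\dagger$ takes optimal actions. Integrating against $\widetilde\lambda_t$ and telescoping therefore gives $\sum_tC^*\mathbb E[w_t(\xi_t^*)^2]\le3H^2$. The difference $\xi_t-\xi_t^*$ is $f$ at the current pair minus $f$ at the next pair under $\pi^\dagger$. Hence

$$\sum_tC^*\mathbb E[w_t\xi_t^2]\le3(3H^2+4H^2R)\le12H^2(1+R).\tag{11}$$

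Lemma 9 and the definition of $\Theta_{\pi^\dagger}$ give $|\mathbb E[w_t\xi_t]|\le3\sqrt{\gamma\mathbb E[w_t\xi_t^2]}+3H\gamma$. Substitute this into (10), apply Cauchy–Schwarz with (11), and take the supremum over tame measures. With $x=C^*H^3\gamma$, we obtain

$$R\le11\sqrt{x(1+R)}+3x,\qquad\text{so}\qquad R=O(\sqrt x+x).$$

*Comparing scores.* The score of $\pi^\dagger$ is at least $J(\pi^*)-R-H(\sqrt\gamma+\gamma)$. For every rule $\pi$, Lemma 9 shows that its true Q-function belongs to $\Theta_\pi$. Its score is therefore at most $J(\pi)+H(\sqrt\gamma+\gamma)$. The returned rule has gap at most $\varepsilon/2+O(\sqrt x+x)$. The stated sample size makes this at most $\varepsilon$. □

## 7 Comparison and Discussion

Table 1: Episode bounds under linear Q^π realizability, for $\varepsilon\le1$ and omitting logarithms.

| Algorithm | Bound | Conditions | Polynomial time |
|---|---|---|---|
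| Weisz et al. [2023] | $d^7H^{11}/\varepsilon^2$ | No coverage needed | No |
| FPI [Ke et al., 2026] | $d^2H^4/\varepsilon^2$ | Deterministic transitions | Yes |
| Stochastic FPI [Xia et al., 2026] | $d^2H^7C^*/\varepsilon^3$ | Single-policy coverage | Yes |
| Zheng [2026] | $d^2H^5C/\varepsilon^2$ | All-policy covariance coverage | Yes |
| **Theorem 1** | $dH^4C^*/\varepsilon^2$ | Single-policy coverage | Yes |
| **Theorem 2** | $dH^3C^*/\varepsilon^2$ | Single-policy coverage, $\kappa=0$, ordered ties | No |

**The rate in $\varepsilon$.** Theorem 1 and Proposition 1 answer the question of Xia et al. [2026] about the $1/\varepsilon^3$ rate: the correct exponent is 2. The linear dependence on $d$ is also optimal. Our logarithmic factors include powers of $\log|\mathcal A|$, which their bound does not contain.

**The role of the reference policy.** Neither upper bound uses adaptive data collection, so both also apply to logged trajectories. Proposition 1 shows that the factor $C^*$ is necessary for such data. It does not show this for adaptive learners. For constant $C^*\ge2$, Theorem 2 is optimal among adaptive learners as well.

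**Open problems.** We have not obtained the $H^3$ rate in polynomial time, under misspecification, or with arbitrary tie-breaking by $\pi^*$. Both theorems retain the concentrability assumption.

## 8 Conclusion

Credit Iteration lowers the PAC bound of Stochastic FPI from $\widetilde O(d^2H^7C^*/\varepsilon^3)$ to $\widetilde O(dH^4C^*/\varepsilon^2)$, in polynomial time and without further assumptions. Attainable credits keep the regression targets realizable, and capped updates let one batch serve every stage. Under exact realizability and ordered tie-breaking, calibrated test functions give the minimax rate $\widetilde\Theta(dH^3C^*/\varepsilon^2)$ for learning from reference trajectories.
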